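# A Short Proof of Exactness of SDP and SOCP Relaxations for Quadratic Optimization Problems with Uniformly Almost OD-Nonpositive Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Kojima proved that the SDP (semidefinite programming) and SOCP (second order cone programming) relaxations of a quadratic optimization problem are exact when its homogenized data matrices are uniformly almost OD-nonpositive. We derive their three theorems together from one identity, with no change of variables and no preliminary special case. The proof is shorter than the original, but it rests on the same $2\times2$ inequalities, and its gain over the best later arguments is one of presentation only. We also show that these inequalities cannot be weakened. Among relaxations given by a fixed set of matrices, every one that is exact on all such problems with a given sparsity pattern must enforce them.

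**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, second order cone programming relaxation, exactness, sign pattern

## 1 Introduction

This paper deals with nonconvex quadratic optimization problems (QOPs) that can be solved through SDP and SOCP relaxations. For a general QOP these relaxations give only lower bounds. They become exact if one choice of signs for the variables makes every off-diagonal coefficient of the homogenized objective and inequality constraints nonpositive. Such data are called uniformly almost OD-nonpositive.

Zhang [8] established this for the SDP relaxation of problems that constrain only the squares of the variables. Kim and Kojima [4] admitted linear terms and quadratic inequality constraints, and added a sparse SOCP relaxation. Their proof has three stages. Theorem 3.1 of [4] treats the SDP relaxation with nonpositive off-diagonal elements, Theorem 3.4 reduces general signs to that case by a substitution, and Theorem 3.5 repeats both stages for the SOCP relaxation. The recovery of a solution from square roots of diagonal elements comes from these two papers.

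The shortest later argument known to us is that of Rantzer [6, Proposition 13]. It covers the first stage, for the SDP relaxation and for the relaxation by all $2\times2$ principal minors. Sojoudi and Lavaei [7] expressed the sign condition through the edges and cycles of the sparsity graph, and obtained exactness of SDP and sparse SOCP relaxations with signed square roots. We claim no priority for handling the signs directly. Chancelier and De Lara [3] studied the related hidden convexity in the squared variables. Proofs by perturbation were given for diagonal QOPs by Burer and Ye [2] and for tridiagonal QOPs by Azuma et al. [1]. A recent use of sign conditions in sparse problems appears in [5].

Our first aim is to prove all three theorems of [4] in one step, by writing the loss in rounding as a sum of visibly nonnegative terms. This simplifies the proof in [4]. We have not found a proof that is simpler in substance than those in [6, 7]. Our second aim is to explain why little room remains: the one inequality that the proof needs is itself a consequence of exactness on the whole class.

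Section 2 puts the two relaxations into a common form. Section 3 contains the proof of exactness, Section 4 the converse, and Section 5 some concluding discussions.

We write $\mathcal S^{\ell}$ for the space of real symmetric $\ell\times\ell$ matrices, $\mathcal S^{\ell}_+$ for its positive semidefinite cone, and $A\bullet B=\sum_{k,j}A_{kj}B_{kj}$. Elements of $\mathbb R^{1+n}$ and $\mathcal S^{1+n}$ are indexed from $0$ to $n$. Optimal values are infima, equal to $+\infty$ for infeasible problems.

## 2 A QOP and a common form of its relaxations

Let $Q_p\in\mathcal S^n$, $q_p\in\mathbb R^n$ and $\gamma_p\in\mathbb R$ $(0\le p\le m)$, with $\gamma_0=0$, and let $\mathcal F\subseteq\mathbb R^n$. The QOP is

$$
\left.\begin{array}{ll}
\text{minimize} & x^TQ_0x+2q_0^Tx\\
\text{subject to} & x^TQ_px+2q_p^Tx+\gamma_p\le0\ \ (1\le p\le m),\quad (x_1^2,\dots,x_n^2)\in\mathcal F.
\end{array}\right\}\tag{1}
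$$

With $M_p=\begin{pmatrix}\gamma_p&q_p^T\\ q_p&Q_p\end{pmatrix}$, its homogeneous form in $z\in\mathbb R^{1+n}$ is

$$
\left.\begin{array}{ll}
\text{minimize} & z^TM_0z\\
\text{subject to} & z^TM_pz\le0\ \ (1\le p\le m),\quad z_0^2=1,\quad (z_1^2,\dots,z_n^2)\in\mathcal F.
\end{array}\right\}\tag{2}
$$

The two problems correspond under $x=(z_1,\dots,z_n)^T/z_0$.

For a set $\mathcal K\subseteq\mathcal S^{1+n}$ that contains $zz^T$ for every $z\in\mathbb R^{1+n}$, consider

$$
\left.\begin{array}{ll}
\text{minimize} & M_0\bullet X\\
\text{subject to} & M_p\bullet X\le0\ \ (1\le p\le m),\quad X_{00}=1,\\
& (X_{11},\dots,X_{nn})\in\mathcal F,\quad X\in\mathcal K.
\end{array}\right\}\tag{3}
$$

This is a relaxation of (2), since each feasible $z$ of (2) gives the feasible matrix $zz^T$ of (3) with the same objective value.

Let $\Lambda$ be a set of pairs $(k,j)$ with $0\le k<j\le n$, containing every such pair at which some $M_p$ is nonzero. Define

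$$
\mathcal K_\Lambda=\{X\in\mathcal S^{1+n}:\ X_{jj}\ge0\ \ (0\le j\le n),\quad X_{kj}^2\le X_{kk}X_{jj}\ \ ((k,j)\in\Lambda)\}.
$$

The SDP relaxation is (3) with $\mathcal K=\mathcal S^{1+n}_+$. The SOCP relaxation, problem (8) of [4], is (3) with $\mathcal K=\mathcal K_\Lambda$ and the smallest admissible $\Lambda$. Principal minors of a positive semidefinite matrix are nonnegative, so both choices satisfy

$$
\{zz^T: z\in\mathbb R^{1+n}\}\ \subseteq\ \mathcal K\ \subseteq\ \mathcal K_\Lambda.\tag{4}
$$

## 3 Exactness for uniformly almost OD-nonpositive data

**Definition 3.1.** ([4, 8]). The family $M_0,\dots,M_m$ is *uniformly almost OD-nonpositive* with sign vector $\sigma\in\{-1,+1\}^{1+n}$ if
$$[M_p]_{kj}\,\sigma_k\sigma_j\le0\qquad(k\ne j,\ 0\le p\le m).$$

**Theorem 3.2.** *(Theorems 3.1, 3.4 and 3.5 of [4]). Let $M_0,\dots,M_m$ be uniformly almost OD-nonpositive with sign vector $\sigma$, and let $\mathcal K$ satisfy (4). For a feasible solution $X$ of (3), put*
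$$\hat z_j=\sigma_0\sigma_j\sqrt{X_{jj}}\qquad(0\le j\le n).$$
*Then $\hat z$ is feasible for (2), and $\hat z^TM_0\hat z\le M_0\bullet X$. Consequently, (2) and (3) have the same optimal value, and $\hat z$ is optimal for (2) whenever $X$ is optimal for (3).*

*Proof:* Let $M$ be any of the $M_p$. Since $\hat z_j^2=X_{jj}$ for all $j$ and $M_{kj}\hat z_k\hat z_j\le0$ for $k\ne j$,

$$
M\bullet X-\hat z^TM\hat z=\sum_{k\ne j}\Big(M_{kj}X_{kj}+\big|M_{kj}\hat z_k\hat z_j\big|\Big).\tag{5}
$$

Every summand is nonnegative, because $X\in\mathcal K_\Lambda$ gives $|X_{kj}|\le|\hat z_k\hat z_j|$ wherever $M_{kj}\neq0$. The remaining constraints of (2) involve only the numbers $\hat z_j^2=X_{jj}$. Thus $\hat z$ is feasible and no worse than $X$, and the last assertions follow because (3) is a relaxation of (2). ∎

Note that $\hat z_0=1$, so an optimal $X$ yields the optimal solution $(\hat z_1,\dots,\hat z_n)^T$ of QOP (1). Taking $\mathcal K=\mathcal S^{1+n}_+$ gives Theorem 3.4 of [4], of which Theorem 3.1 of [4] is the case $\sigma=(1,\dots,1)$. Taking $\mathcal K=\mathcal K_\Lambda$ gives Theorem 3.5 of [4].

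## 4 Necessity of the $2\times2$ inequalities

The rounding step above uses only the inclusion $\mathcal K\subseteq\mathcal K_\Lambda$, and only for matrices with $X_{00}=1$. The next theorem shows that no weaker property of $\mathcal K$ would suffice, even for the simplest problems in the class.

**Theorem 4.1.** *Fix $n$, a set $\Lambda$ of pairs $(k,j)$ with $0\le k<j\le n$, and a set $\mathcal K\subseteq\mathcal S^{1+n}$ containing every $zz^T$. Assume that (2) and (3) have the same optimal value whenever $m=0$, $\mathcal F$ is a single point, and $M_0$ satisfies Definition 3.1, has zero diagonal, and vanishes above the diagonal outside $\Lambda$. Then every $X\in\mathcal K$ with $X_{00}=1$ belongs to $\mathcal K_\Lambda$.*

*Proof:* Given such an $X$, take $m=0$ and $\mathcal F=\{(X_{11},\dots,X_{nn})\}$, so that $X$ is feasible for (3). With $M_0=O$, equality of the optimal values shows that (2) is feasible. Hence $X_{jj}\ge0$ for all $j$.

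Now let $(k,j)\in\Lambda$ with $X_{kj}\ne0$. Set $[M_0]_{kj}=[M_0]_{jk}=-X_{kj}$, and let all other elements of $M_0$ be zero. This matrix satisfies Definition 3.1 for any $\sigma$ such that $\sigma_k\sigma_j$ is the sign of $X_{kj}$. In (2) the moduli of the variables are fixed and their signs are free, so its optimal value is $-2|X_{kj}|\sqrt{X_{kk}X_{jj}}$. This is also the optimal value of (3), and is therefore at most $M_0\bullet X=-2X_{kj}^2$. Dividing by $-2|X_{kj}|$ gives $|X_{kj}|\le\sqrt{X_{kk}X_{jj}}$. When $X_{kj}=0$, this inequality is immediate. ∎

Theorems 3.2 and 4.1 together characterize exactness. A fixed set $\mathcal K$ containing every $zz^T$ gives an exact relaxation (3) for all uniformly almost OD-nonpositive problems with sparsity pattern in $\Lambda$ if and only if its elements with $X_{00}=1$ lie in $\mathcal K_\Lambda$. In this sense the SOCP relaxation is the weakest exact one.

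## 5 Concluding discussions

(A) Identity (5) replaces the three stages of [4] by one computation. For nonpositive off-diagonal elements, it is the termwise comparison of [4, 6] written as a single sum. Theorem 4.1 shows that any proof of exactness on the whole class also establishes the $2\times2$ inequalities. It is a statement about this ingredient, and not a lower bound on the length of proofs.

(B) The proof does not require $\mathcal F$ to be closed or convex, although convexity of $\mathcal F$ is what makes the SDP and SOCP relaxations convex problems. Nor does it require the $M_p$ to be positive semidefinite. The condition $M_p\in\mathcal S^{1+n}_+$ printed in Theorems 3.4 and 3.5 of [4] appears to be a misprint for $M_p\in\mathcal S^{1+n}$, and Theorem 3.2 covers both readings.

(C) For $(k,j)\in\Lambda$, the conditions $X_{kk}\ge0$, $X_{jj}\ge0$ and $X_{kj}^2\le X_{kk}X_{jj}$ are together equivalent to
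$$\big\|(X_{kk}-X_{jj},\,2X_{kj})\big\|\le X_{kk}+X_{jj}.$$
If an index $j\ge1$ occurs in no pair of $\Lambda$, the constraint $X_{jj}\ge0$ must in general be kept separately. It is present in problem (8) of [4], but not in the conic form (9) given there. For example, minimizing $x_1^2$ subject to $x_1^2\in[-1,1]$ has optimal value $0$, whereas the relaxation without $X_{11}\ge0$ has optimal value $-1$. Theorem 3.5 of [4] concerns problem (8) and is unaffected.
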